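# POINTWISE ITERATIVE APPROXIMATIONS OF ZEROES FOR ACCRETIVE OPERATORS IN $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce an explicit modification of the proximal point algorithm in $L^p$, $1<p<\infty$. If the step sizes have infinite sum, it converges to a zero, in norm and almost everywhere, for every m-accretive operator which has a zero. No order assumption is made. For $s>\max\{2,p\}$, the pointwise $s$-variation of the iterates belongs to $L^p$. In $L^2[0,1]$, we show that no deterministic resolvent method using only scalar combinations converges almost everywhere to a zero for all such operators, and that the condition $s>2$ is sharp.

*2020 Mathematics Subject Classification:* 47H06, 47J25, 47J40, 46E30.

*Key words and phrases:* accretive operator, nonexpansive retract, range condition, iterative algorithm, almost everywhere convergence, strong convergence, hysteresis.

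## 1. Introduction

Let $E$ be a real Banach space, let $A\subset E\times E$ be an m-accretive operator and write $J_r=(I+rA)^{-1}$ for $r>0$. The basic method for solving $0\in Av$ is the proximal point algorithm

$$(1.1)\qquad x_0\in E,\qquad x_{n+1}=J_{r_n}x_n,\quad n\ge0,$$

where $r_n>0$. Weak convergence theorems for (1.1) were obtained by Rockafellar [22], Bruck and Reich [8] and Brézis and Lions [7]. In a Hilbert space it suffices that $A$ has a zero and $\sum r_n^2=\infty$, and a rotation of the plane shows that the latter condition cannot be weakened. Güler [12] proved that strong convergence can fail. Bauschke and Tung [6] recently showed that passing to Cesàro means does not restore it.

Strong convergence can be enforced by an anchor, as in Kamimura and Takahashi [13], or by additional projections, as in Solodov and Svaiter [23] and Bauschke and Combettes [5]. Cho, Zhou and Kim [11] considered an accretive operator $A$ and a nonexpansive retraction $P$ of $E$ onto a closed convex set $C$ with

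$$(1.2)\qquad \overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).$$

They studied the anchored scheme

$$(1.3)\qquad x_{n+1}=\alpha_nu+\beta_nJ_{r_n}x_n+\gamma_nPe_n,\quad n\ge0,$$

with $r_n\to\infty$, and derived its strong convergence from a form of Reich's theorem [21]. In uniformly convex spaces with a uniformly Gâteaux differentiable norm, Aoyama and Toyoda [4] treated the anchored scheme with $\inf r_n>0$.

On the other hand, in most applications the unknown $v$ is a function, and norm convergence does not ensure that the values $x_n(\omega)$ converge at any point $\omega$. The classical pointwise ergodic theorems, such as those of Akcoglu [3] for linear operators and Wittmann [25] for nonlinear ones, assume that the operator preserves order. Without positivity, the ergodic means of a linear contraction of $L^2$ can diverge almost everywhere (Burkholder [9]). For nonlinear mappings, the Cesàro means can fail to converge almost everywhere even when order is preserved (Krengel [17]). Thus it is natural to ask whether any iterative scheme approximates the zeroes of all m-accretive operators in $L^p$ pointwise.

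In this paper, we construct such a scheme. Let $E=L^p$, $1<p<\infty$, fix $0<\varepsilon\le1$ and define

$$(1.4)\qquad\begin{cases}x_0=y_0\in E,\\ y_{n+1}=J_{r_n}Px_n+e_n,\\ x_{n+1}=(1-\varepsilon)y_{n+1}+\varepsilon\displaystyle\sum_{j=0}^\infty\frac{\operatorname{med}(a_n^j,y_{n+1},b_n^j)}{(j+1)(j+2)},\quad n\ge0.\end{cases}$$

Here $e_n$ is a computational error and med denotes the pointwise median. At each point, $[a_n^j,b_n^j]$ is an interval which is dragged along by $y_0,\dots,y_n$ and whose length is $2^{-j}$ times the range of these values (see Section 2). The rule for $x_{n+1}$ is explicit. It does not depend on $A$, on $p$ or on the measure.

Suppose that (1.2) holds and that

(i) $A^{-1}0\ne\emptyset$,

(ii) $\sum_{n=0}^\infty r_n=\infty$,

(iii) $\sum_{n=0}^\infty\|e_n\|<\infty$.

We show that $\{x_n\}$ converges to a zero of $A$ both strongly and almost everywhere. We also estimate its pointwise $s$-variation for every $s>\max\{2,p\}$ (Theorem 3.3). For $p\le2$ this is the range of exponents in Lépingle's inequality for martingales [18]. The same rule applies to continuous pseudo-contractions of bounded convex nonexpansive retracts, and to families of continuous quasi-nonexpansive mappings with a common fixed point, used in an arbitrary order.

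We then prove two limitations in $L^2[0,1]$ (Theorem 4.4). A deterministic resolvent method which forms only scalar combinations of its data cannot always converge almost everywhere to a zero, however its coefficients are chosen. Moreover, any deterministic resolvent method which does always converge in this sense has infinite $2$-variation almost everywhere for some operator.

A dragged interval of fixed length is the *play operator* of hysteresis theory, and the fact that it dissipates energy is classical [16], [24]. Dry friction has been used in optimization algorithms for a different purpose [2]. We obtain our maximal inequality by integrating an inequality for real sequences, as is done for martingales in [1]. To our knowledge, the scheme (1.4) and this use of hysteresis are new.

## 2. Preliminaries

From now on, $(\Omega,\mu)$ is an arbitrary measure space and $E$ is the real space $L^p(\Omega,\mu)$, $1<p<\infty$, with norm $\|\cdot\|$. We put

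$$q=\max\{2,p\},\qquad \tau=\min\{2,p\},\qquad \Phi x=|x|^{p-1}\operatorname{sgn}x,\qquad \langle x,f\rangle=\int_\Omega xf\,d\mu.$$

The mapping $\Phi:E\to E^*$ is norm continuous and $\|\Phi x\|_{E^*}=\|x\|^{p-1}$.

An operator $A\subset E\times E$ is *accretive* if $\langle g-g',\Phi(w-w')\rangle\ge0$ whenever $g\in Aw$ and $g'\in Aw'$. Its *resolvent* $J_r:R(I+rA)\to D(A)$ is then single valued and nonexpansive, fixes every zero of $A$, and satisfies $(x-J_rx)/r\in AJ_rx$. The operator is *m-accretive* if $R(I+rA)=E$ for all $r>0$. In that case (1.2) holds with $C=E$ and $P=I$.

The fixed point set of a mapping $T$ is denoted by $F(T)$. We call $T$ *pseudo-contractive* if $I-T$ is accretive, and *quasi-nonexpansive* if $\|Tx-z\|\le\|x-z\|$ for all $x$ in its domain and all $z\in F(T)$.

The *$s$-variation* of a finite or infinite real sequence $\{y_n\}$ is

$$V_s(\{y_n\})=\sup_{\nu_0<\nu_1<\dots<\nu_L}\Big(\sum_{l=1}^L|y_{\nu_l}-y_{\nu_{l-1}}|^s\Big)^{1/s},\qquad 1\le s<\infty.$$

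A sequence of finite $s$-variation converges, and $|y_n-y_0|\le V_s(\{y_n\})$. For sequences of functions, $V_s$ is taken pointwise.

We now define the intervals in (1.4). Given real numbers $y_0,y_1,\dots$, put

$$m_n=\min_{k\le n}y_k,\qquad M_n=\max_{k\le n}y_k,\qquad R_n=M_n-m_n.$$

For each integer $j\ge0$, let $a_0^j=b_0^j=y_0$ and

$$(2.1)\qquad [a_{n+1}^j,b_{n+1}^j]=\begin{cases}[y_{n+1}-2^{-j}R_{n+1},\ y_{n+1}]&\text{if }y_{n+1}>b_n^j,\\ [a_n^j,b_n^j]&\text{if }a_n^j\le y_{n+1}\le b_n^j,\\ [y_{n+1},\ y_{n+1}+2^{-j}R_{n+1}]&\text{if }y_{n+1}<a_n^j.\end{cases}$$

We call the first case an *upward move* and the third a *downward move*. Let $\lambda_j=1/((j+1)(j+2))$, so that $\sum_j\lambda_j=1$, and set

$$(2.2)\qquad x_0=y_0,\qquad x_{n+1}=(1-\varepsilon)y_{n+1}+\varepsilon\sum_{j=0}^\infty\lambda_j\operatorname{med}(a_n^j,y_{n+1},b_n^j).$$

Note that $\operatorname{med}(a,y,b)$ is the point of $[a,b]$ nearest to $y$. For sequences in $E$, we apply (2.1) and (2.2) at each point of $\Omega$.

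We need the following standard estimates.

**Lemma 2.1.** *There are constants $c_p,C_p>0$ with the following properties.*

(a) *If $\psi(t)=|t-z|^p$, $K>0$, $\ell\ge0$ and $t,t+\ell\in[z-K,z+K]$, then*

$$\psi'(t+\ell)-\psi'(t)\ge c_pK^{p-q}\ell^{q-1}.$$

(b) *For all $x,h\in E$,*

$$0\le\|x+h\|^p-\|x\|^p-p\langle h,\Phi x\rangle\le C_p(\|x\|+\|h\|)^{p-\tau}\|h\|^\tau.$$

*Proof.* For $p\ge2$, the difference in (a) is smallest at $t=z-\ell/2$, where it equals $p2^{2-p}\ell^{p-1}$. For $p<2$, we have $\psi''\ge p(p-1)K^{p-2}$ almost everywhere on $[z-K,z+K]$.

For real numbers, the lower bound in (b) is convexity. The upper bound follows from Taylor's formula if $p\ge2$, and from the $(p-1)$-Hölder continuity of $\Phi$ if $p<2$. Integration and Hölder's inequality give (b) in $E$. □

## 3. Pointwise convergence theorems

We first describe the motion of the intervals (2.1). Put $\delta_n^j=a_{n+1}^j-a_n^j$ for an upward move, $\delta_n^j=b_n^j-b_{n+1}^j$ for a downward move, and $\delta_n^j=0$ otherwise.

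**Lemma 3.1.** *For all $j,n\ge0$, the following hold.*

(a) *$y_n\in[a_n^j,b_n^j]\subset[m_n,M_n]$ and $b_n^j-a_n^j=2^{-j}R_n$. In particular, $[a_n^0,b_n^0]=[m_n,M_n]$.*

(b) *$\delta_n^j\ge0$, $a_{n+1}^j-a_n^j\le\delta_n^j$ and $b_n^j-b_{n+1}^j\le\delta_n^j$.*

(c) *$x_{n+1}$ lies between $y_n$ and $y_{n+1}$, and $|x_{n+1}-y_{n+1}|\le\varepsilon|y_{n+1}-y_n|$.*

*Proof.* Assertion (a) holds for $n=0$. Assume it for $n$. If there is no move, then $m_n$ and $M_n$ do not change, and there is nothing to prove. For an upward move we have $m_{n+1}=m_n$ and

$$R_{n+1}-R_n=M_{n+1}-M_n\le y_{n+1}-b_n^j.$$

Hence

$$(3.1)\qquad \delta_n^j=(y_{n+1}-b_n^j)-2^{-j}(M_{n+1}-M_n)\ge0.$$

Thus neither endpoint decreases, which gives (b) for $n$ and (a) for $n+1$. A downward move is symmetric. Finally, by (a), every median in (2.2) lies between $y_n$ and $y_{n+1}$. This proves (c). □

In particular, (2.2) transforms sequences in $E$ into sequences in $E$. All our convergence results follow from the next inequality, in which no operator appears.

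**Theorem 3.2.** *Let $\{y_n\}$ be any sequence in $E$, let $\{x_n\}$ be defined by (2.2) with $0<\varepsilon\le1$, and let $s>q$. For $z\in E$, put*

$$S_N(z)=\sum_{n=0}^{N-1}\big(\|y_{n+1}-z\|^p-\|x_n-z\|^p\big).$$

*There is $c>0$, depending only on $p$ and $s$, such that*

$$(3.2)\qquad c\varepsilon\Big(\big\|\max_{n\le N}|y_n-z|\big\|^p+\|V_s(y_0,\dots,y_N)\|^p\Big)\le(1+2\varepsilon)\|x_0-z\|^p+S_N(z)$$

*for all $z\in E$ and $N\ge1$. Moreover, $V_s(\{x_n\})\le3V_s(\{y_n\})$.*

*If $\sup_NS_N(z)<\infty$ for some $z\in E$, then $V_s(\{x_n\})\in E$, and $\{x_n\}$ and $\{y_n\}$ converge to the same limit, strongly and almost everywhere.*

*Proof.* We divide the proof into three steps. In the first two, $z$ and the $y_n$ are real numbers and $N$ is fixed. Put

$$\psi(t)=|t-z|^p,\qquad K=\max_{n\le N}|y_n-z|.$$

If $K=0$, the assertions of these steps are trivial with $D=0$. Otherwise, define

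$$D_j=c_pK^{p-q}\sum_{n<N}\delta_n^j(2^{-j}R_n)^{q-1},\qquad D=\sum_{j=0}^\infty\lambda_jD_j.$$

**Step 1.** We have

$$(3.3)\qquad \frac\varepsilon2(K^p+D)\le(1+2\varepsilon)\psi(x_0)+\sum_{n<N}\big(\psi(y_{n+1})-\psi(x_n)\big).$$

Fix $j$, omit it from the notation and put $\theta=2^{-j}$. Define

$$g_n=\psi(y_{n+1})-\psi(\operatorname{med}(a_n,y_{n+1},b_n)),$$

$$W_n=\psi(a_n)+\psi(b_n)+\theta\big(\psi(m_n)+\psi(M_n)\big).$$

We claim that, for $n<N$,

$$(3.4)\qquad 2g_n\ge W_{n+1}-W_n+c_pK^{p-q}\delta_n(\theta R_n)^{q-1}.$$

If there is no move, both sides vanish. For an upward move, $g_n=\psi(b_{n+1})-\psi(b_n)$ and $m_{n+1}=m_n$. Therefore

$$\begin{aligned}2g_n-(W_{n+1}-W_n)={}&\psi(b_{n+1})-\psi(b_n)-\big(\psi(a_n+\delta_n)-\psi(a_n)\big)\\&-\theta\big(\psi(M_{n+1})-\psi(M_n)\big).\end{aligned}$$

By (3.1), $b_n+\delta_n=b_{n+1}-\theta(M_{n+1}-M_n)$. If $M_{n+1}>M_n$, then $b_{n+1}=M_{n+1}$, and convexity gives

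$$\psi(b_{n+1})-\psi(b_n+\delta_n)\ge\theta\big(\psi(M_{n+1})-\psi(M_n)\big).$$

If $M_{n+1}=M_n$, both sides of this inequality vanish. In either case,

$$\begin{aligned}2g_n-(W_{n+1}-W_n)&\ge\psi(b_n+\delta_n)-\psi(b_n)-\psi(a_n+\delta_n)+\psi(a_n)\\&=\int_{a_n}^{a_n+\delta_n}\big(\psi'(t+\theta R_n)-\psi'(t)\big)\,dt.\end{aligned}$$

All arguments of $\psi'$ lie in $[m_N,M_N]\subset[z-K,z+K]$, so Lemma 2.1(a) yields (3.4). A downward move is reduced to an upward one by changing the signs of $z$ and of all the $y_n$.

Restore the index $j$. We have $W_0^j\le4\psi(x_0)$ and $W_N^j\ge0$, while

$$W_N^0=2\big(\psi(m_N)+\psi(M_N)\big)\ge2K^p.$$

Since $\lambda_0=1/2$, summing (3.4) gives

$$\sum_j\lambda_j\sum_{n<N}g_n^j\ge\tfrac12(K^p+D)-2\psi(x_0).$$

By (2.2) and convexity, $\psi(y_{n+1})-\psi(x_{n+1})\ge\varepsilon\sum_j\lambda_jg_n^j$. Now (3.3) follows from

$$\sum_{n<N}\big(\psi(y_{n+1})-\psi(x_n)\big)=\sum_{n<N}\big(\psi(y_{n+1})-\psi(x_{n+1})\big)+\psi(x_N)-\psi(x_0).$$

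**Step 2.** There is a constant $B$, depending only on $p$ and $s$, such that

$$(3.5)\qquad V_s(y_0,\dots,y_N)^p\le B(K^p+D).$$

Put $R=R_N$. We may assume $R>0$, and we have $R\le2K$. Say that an index $n\le N$ has *rank* $i\ge0$ if

$$2^{-i-1}R<R_n\le2^{-i}R.$$

Since $R_n$ is nondecreasing, the indices of any given rank form an interval.

Fix $0\le\nu_0<\dots<\nu_L\le N$ and an integer $k\ge1$, and put $h=2^{-k}R$. Let $N_k$ be the number of consecutive pairs $(\nu,\nu')=(\nu_{l-1},\nu_l)$ with $|y_{\nu'}-y_\nu|>h$. For such a pair, $R_{\nu'}>h$, so $\nu'$ has a rank $i\le k-1$. For each $i$, there is at most one pair in which $\nu'$ has rank $i$ and $\nu$ does not. This accounts for at most $k$ pairs.

For each remaining pair, all indices between $\nu$ and $\nu'$ have the same rank $i$. Take $j=k+1-i$. Then

$$h/4<2^{-j}R_n\le h/2,\qquad \nu\le n\le\nu'.$$

If $y_{\nu'}-y_\nu>h$, Lemma 3.1 gives

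$$\sum_{n=\nu}^{\nu'-1}\delta_n^j\ge a_{\nu'}^j-a_\nu^j\ge y_{\nu'}-\frac h2-y_\nu>\frac h2.$$

If $y_\nu-y_{\nu'}>h$, the same bound follows by using the right endpoints. Hence the indices $\nu\le n<\nu'$ contribute at least $c_pK^{p-q}(h/4)^q$ to $D_j$. Different pairs use disjoint sets of indices, and $\sum_{j\le k+1}D_j\le(k+3)^2D$. Consequently,

$$N_k\le k+c_p^{-1}K^{q-p}(2^{k+2}/R)^q(k+3)^2D.$$

The modulus of every nonzero increment lies in $(2^{-k}R,2^{1-k}R]$ for some $k\ge1$. Since $s>q\ge p$ and $R\le2K$, we obtain

$$\begin{aligned}\sum_{l=1}^L|y_{\nu_l}-y_{\nu_{l-1}}|^s&\le\sum_{k=1}^\infty(2^{1-k}R)^sN_k\le B_1\big(R^s+R^{s-q}K^{q-p}D\big)\\&\le B_2K^{s-p}(K^p+D)\le B_2(K^p+D)^{s/p},\end{aligned}$$

where $B_1$ and $B_2$ depend only on $p$ and $s$. This proves (3.5).

**Step 3.** We pass to sequences in $E$.

By (3.5), $K^p+V_s(y_0,\dots,y_N)^p\le(1+B)(K^p+D)$. Combining this with (3.3) at each point of $\Omega$ and integrating, we get (3.2). By Lemma 3.1(c),

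$$V_s(\{x_n-y_n\})\le2\Big(\sum_n|x_n-y_n|^s\Big)^{1/s}\le2\varepsilon V_s(\{y_n\}),$$

and so $V_s(\{x_n\})\le3V_s(\{y_n\})$.

If $\sup_NS_N(z)<\infty$, then $V_s(\{y_n\})\in E$ by monotone convergence. Thus $\{y_n\}$ converges almost everywhere. It is dominated by $|y_0|+V_s(\{y_n\})$, so it also converges strongly. By Lemma 3.1(c), $\{x_n\}$ converges in both senses to the same limit. □

We can now prove our main result.

**Theorem 3.3.** *Let $E=L^p(\Omega,\mu)$ with $1<p<\infty$, and let $P$ be a nonexpansive retraction of $E$ onto a closed convex set $C$. Let $A\subset E\times E$ be an accretive operator satisfying (1.2). Let $\{x_n\}$ be generated by (1.4), where $0<\varepsilon\le1$ and the sequences $\{r_n\}\subset(0,\infty)$ and $\{e_n\}\subset E$ satisfy*

(i) $\sum_{n=0}^\infty r_n=\infty$,

(ii) $\eta:=\sum_{n=0}^\infty\|e_n\|<\infty$.

*If $A^{-1}0\ne\emptyset$, then $\{x_n\}$ converges to a zero of $A$ strongly and almost everywhere. For every $s>\max\{2,p\}$,*

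$$(3.6)\qquad \big\|\sup_n|x_n-x_0|\big\|\le\|V_s(\{x_n\})\|\le C_{p,s}\Big(\varepsilon^{-1/p}\operatorname{dist}(x_0,A^{-1}0)+\varepsilon^{-1}\eta\Big),$$

*where $C_{p,s}$ depends only on $p$ and $s$.*

*Proof.* Put $v_n=J_{r_n}Px_n$, so that $y_{n+1}=v_n+e_n$.

**Step 1.** The sequence $\{x_n\}$ converges and satisfies (3.6).

By Lemma 2.1(b), for every $w\in E$,

$$(3.7)\qquad \|y_{n+1}-w\|^p-\|v_n-w\|^p\le p\|e_n\|\,\|y_{n+1}-w\|^{p-1}.$$

Let $z\in A^{-1}0$. Then $J_{r_n}Pz=z$, so $\|v_n-z\|\le\|x_n-z\|$. Denote the expression in parentheses on the left of (3.2) by $X_N^p$. From (3.7) we get $S_N(z)\le p\eta X_N^{p-1}$, and therefore

$$c\varepsilon X_N^p\le3\|x_0-z\|^p+p\eta X_N^{p-1}.$$

It follows that

$$X_N\le\Big(\frac6{c\varepsilon}\Big)^{1/p}\|x_0-z\|+\frac{2p\eta}{c\varepsilon}.$$

In particular, $\sup_NS_N(z)<\infty$. Theorem 3.2 gives (3.6) and shows that $\{x_n\}$ and $\{y_n\}$ converge to some $v$, strongly and almost everywhere. Since $e_n\to0$, we also have $v_n\to v$ strongly. Thus $v\in\overline{D(A)}\subset C$.

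**Step 2.** The limit $v$ is a zero of $A$.

Put $w=J_1v$ and $g=v-w\in Aw$. Since $(Px_n-v_n)/r_n\in Av_n$ and $Pw=w$, accretivity and Lemma 2.1(b) yield

$$\begin{aligned}pr_n\langle g,\Phi(v_n-w)\rangle&\le p\langle Px_n-v_n,\Phi(v_n-w)\rangle\\&\le\|Px_n-w\|^p-\|v_n-w\|^p\\&\le\|x_n-w\|^p-\|v_n-w\|^p.\end{aligned}$$

Inequality (3.2) holds for every element of $E$, so $-S_N(w)\le3\|x_0-w\|^p$. Together with (3.7), this gives

$$p\sum_{n<N}r_n\langle g,\Phi(v_n-w)\rangle\le3\|x_0-w\|^p+p\eta\sup_n\|y_n-w\|^{p-1}$$

for all $N$. But $\langle g,\Phi(v_n-w)\rangle\to\|g\|^p$ and $\sum r_n=\infty$. Hence $g=0$, which means that $v=w$ and $0\in Av$. □

**Remark.** (1) Condition (i) cannot be weakened. Let $E=\mathbb R$, $Ax=\operatorname{med}(-1,x,1)$, $P=I$ and $e_n=0$. By Lemma 3.1(c) and induction, $\min\{x_n,y_n\}\ge x_0-\sum_{k<n}r_k$. So $\{x_n\}$ does not tend to the unique zero if $x_0>\sum r_n$.

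(2) Every real Hilbert space is isometric to some $\ell^2(\Gamma)$. Thus (1.4), applied to coordinates, is a strongly convergent proximal algorithm for maximal monotone operators with a zero. If $P=I$ and $e_n=0$, then (3.2) and the firm nonexpansiveness of the resolvents give

$$\sum_{n=0}^\infty\|x_n-J_{r_n}x_n\|^2\le(1+2\varepsilon)\operatorname{dist}(x_0,A^{-1}0)^2.$$

This is the usual estimate for (1.1), up to the factor $1+2\varepsilon$.

(3) Finitely many terms of the series suffice at each step. Replacing the medians with $j>k$ by $y_{n+1}$ changes $x_{n+1}$ by at most $\varepsilon\|y_{n+1}-y_n\|/(k+2)$ in norm. A suitable choice of $k$ at each step makes these changes summable, and they can then be included in the errors $e_n$.

The Mann iteration with scalar coefficients can fail for a Lipschitz pseudo-contraction of a compact convex subset of the plane [10]. With the rule (2.2), continuity is enough and no resolvent is needed.

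**Corollary 3.4.** *Let $P$ be a nonexpansive retraction of $E$ onto a bounded closed convex set $C$, and let $T:C\to C$ be a continuous pseudo-contraction. Let $\{x_n\}$ be generated from $y_0\in E$ by (2.2) and*

$$y_{n+1}=(1-r_n)Px_n+r_nTPx_n,\quad n\ge0,$$

*where $0<r_n\le1$, $\sum r_n=\infty$ and $\sum r_n^{\min\{2,p\}}<\infty$. If $F(T)\ne\emptyset$, then $\{x_n\}$ converges to a fixed point of $T$ strongly and almost everywhere.*

*Proof.* Put $A=I-T$ and $v_n=Px_n$. Since $C$ is bounded, Lemma 2.1(b) provides a constant $B$ such that, for all $w\in C$,

$$(3.8)\qquad \|y_{n+1}-w\|^p-\|x_n-w\|^p\le-pr_n\langle Av_n,\Phi(v_n-w)\rangle+Br_n^\tau.$$

For $w\in F(T)$, the pairing is nonnegative. By Theorem 3.2, $\{x_n\}$ and $\{y_n\}$ converge strongly and almost everywhere to some $v$. Since $y_{n+1}\in C$, we have $v\in C$ and $v_n\to v$.

Now take $w=Tv$. The pairing in (3.8) tends to $\|v-Tv\|^p$. If this limit were positive, then $S_N(w)\to-\infty$, contrary to (3.2). □

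Products of three orthogonal projections in a Hilbert space, taken in a suitable order, can diverge in norm [15]. The rule (2.2) also prevents this.

**Corollary 3.5.** *Let $P$ be a nonexpansive retraction of $E$ onto a closed convex set $C$. Let $\{T_i\}$ be a finite or countable family of continuous quasi-nonexpansive mappings of $C$ into itself, and let $\{i_n\}$ be any sequence in which every index occurs infinitely often. Let $\{x_n\}$ be generated from $y_0\in E$ by (2.2) and $y_{n+1}=T_{i_n}Px_n$. If $\bigcap_iF(T_i)\ne\emptyset$, then $\{x_n\}$ converges to a common fixed point strongly and almost everywhere.*

*Proof.* For a common fixed point $z$, we have $S_N(z)\le0$. Thus $\{x_n\}$ and $\{y_n\}$ converge in both senses to some $v\in C$. Passing to the limit along the indices $n$ with $i_n=i$ gives $T_iv=v$. □

## 4. Divergence theorems

In this section, $H=L^2[0,1]$. We show that scalar combinations cannot replace the pointwise operations in (1.4), and that the range of $s$ in (3.6) is optimal for $p=2$. We use three known results.

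**Lemma 4.1.** ([14]) *A Lipschitz mapping of a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

**Lemma 4.2.** ([19]) *There are an orthonormal sequence $\{\varphi_k\}$ in $H$ and $\{c_k\}\in\ell^2$ such that $\sum c_k\varphi_k$ diverges almost everywhere.*

**Lemma 4.3.** ([20]) *If $\sigma_0=0,\sigma_1,\dots$ are the partial sums of independent symmetric random signs, then $L^{-1/2}V_2(\sigma_0,\dots,\sigma_L)\to\infty$ in probability as $L\to\infty$.*

By a *resolvent method* we mean a deterministic rule which chooses $x_n\in H$ and $r_n>0$ as arbitrary functions of the earlier answers

$$w_k=J_{r_k}x_k,\qquad k<n.$$

In particular, $x_0$ and $r_0$ are fixed. The method is *scalar* if there is a fixed finite-dimensional subspace $Y\subset H$ such that always

$$x_n\in Y+\operatorname{span}\{w_0,\dots,w_{n-1}\}.$$

The schemes (1.1) and (1.3) without errors, the Mann-type proximal scheme and the exact projection method of [23] are scalar, even if their parameters are chosen adaptively.

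Let $\mathcal A$ be the class of operators $I-T$, where $T:H\to H$ is nonexpansive and has a fixed point. These operators are m-accretive. We call a method *pointwise convergent* if, for every $A\in\mathcal A$, the sequence $\{x_n\}$ converges almost everywhere to a zero of $A$. By Theorem 3.3, such methods exist.

Part (a) below builds on the use of divergent orthogonal series in [9].

**Theorem 4.4.** *In $H=L^2[0,1]$, the following hold.*

(a) *No scalar resolvent method is pointwise convergent.*

(b) *For every pointwise convergent resolvent method, there is $A\in\mathcal A$ for which $V_2(\{x_n\})=\infty$ almost everywhere.*

*Proof.* Fix a pointwise convergent method. In case (a), suppose for a contradiction that it is scalar. We shall force its iterates to pass close to all the partial sums

$$z_0=0,\qquad z_k=\sum_{i=1}^kc_i\varphi_i$$

of a suitable orthogonal series.

**Step 1.** We choose the series.

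In case (a), transfer the series of Lemma 4.2 to $[0,1/2]$ and extend its terms by zero. Choose a subspace $Y'\subset L^2[1/2,1]$ with $\dim Y'=\dim Y$. Let $U$ be an orthogonal operator which maps $Y'$ onto $Y$ and is the identity on $(Y+Y')^\perp$. Then $U\varphi_k\perp Y$.

The sequence $Uz_k-z_k$ converges in a finite-dimensional space, and hence almost everywhere. After replacing $\varphi_k$ by $U\varphi_k$, we may therefore assume that $\varphi_k\perp Y$ for all $k$ and that $\{z_k\}$ diverges almost everywhere on $[0,1/2]$. Put $H_k=Y+\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$.

In case (b), use Lemma 4.3 to choose integers $L_i$ such that $V_2(\sigma_0,\dots,\sigma_{L_i})\ge4^iL_i^{1/2}$ with probability at least $1-2^{-i}$. Divide the positive integers into consecutive blocks of lengths $L_1,L_2,\dots$, and put $c_k=2^{-i}L_i^{-1/2}$ on the $i$th block. Then $\{c_k\}\in\ell^2$. For any sequence $\{\varphi_k\}$ of distinct Rademacher functions, $V_2(\{z_k\})\ge2^i$ outside a set of measure at most $2^{-i}$. Hence $V_2(\{z_k\})=\infty$ almost everywhere. The $\varphi_k$ will be selected in Step 2.

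**Step 2.** There are $A\in\mathcal A$ and integers $0=n_0\le n_1\le\cdots$ such that the iterates for $A$ satisfy

$$(4.1)\qquad \int_0^1\min\{1,|x_{n_k}-z_k|\}\,d\omega<2^{-k},\quad k\ge1.$$

We construct the $n_k$ and points $w_n,w_n'$, $n<n_k$, by induction. Let $x_n$ and $r_n$ be the choices of the method after the answers $w_0,\dots,w_{n-1}$. We require:

(i) $x_n=w_n+r_n(w_n-w_n')$ and $w_n\ne z_k$ for $n<n_k$;

(ii) the assignments $w_n\mapsto w_n'$ for $n<n_k$ and $z_k\mapsto z_k$ define a mapping with Lipschitz constant less than $1$;

(iii) in case (a), $w_n,w_n'\in H_k$ for $n<n_k$.

These conditions hold for $k=0$. Assume them for $k-1$. For $n<n_{k-1}$,

$$\|w_n-z_k\|^2-\|w_n'-z_k\|^2=\|w_n-z_{k-1}\|^2-\|w_n'-z_{k-1}\|^2-2c_k\langle w_n-w_n',\varphi_k\rangle.$$

The difference of the squared norms on the right is positive by (i) and (ii). In case (a), the inner product vanishes by (iii). In case (b), the Rademacher functions tend weakly to zero, so we can select an unused one as $\varphi_k$ for which all these finitely many expressions remain positive.

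Thus $w_n\ne z_k$ for $n<n_{k-1}$, and the old assignments $w_n\mapsto w_n'$ together with $z_k\mapsto z_k$ have Lipschitz constant less than $1$. By Lemma 4.1, they extend to a strict contraction $T_k$ of $H$. In case (a), we compose this extension with the orthogonal projection onto $H_k$, which does not change the prescribed values.

Run the method for $I-T_k$. By (i), its first $n_{k-1}$ answers are the points $w_n$ already constructed. The only zero of $I-T_k$ is $z_k$, so the iterates converge to $z_k$ almost everywhere. Let $n_k$ be the least index not smaller than $n_{k-1}$ for which (4.1) holds. For $n_{k-1}\le n<n_k$, record the answer $w_n$ and put $w_n'=T_kw_n$.

For these $n$ we have $x_n\ne z_k$ by minimality, and hence $w_n\ne z_k$. So (i) and (ii) hold. In case (a), condition (iii) follows by induction on $n$, since the method is scalar, $T_k$ takes its values in $H_k$ and

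$$w_n=\frac{x_n+r_nT_kw_n}{1+r_n}.$$

This finishes the induction. Let $z$ be the strong limit of $\{z_k\}$. By (ii), all the assignments $w_n\mapsto w_n'$ together with $z\mapsto z$ define a nonexpansive mapping. Extend it to a nonexpansive mapping $T$ of $H$ and put $A=I-T\in\mathcal A$. By (i), the method produces the constructed iterates for $A$. Hence (4.1) holds.

**Step 3.** We conclude.

By (4.1), $\sum_k|x_{n_k}-z_k|<\infty$ almost everywhere. In case (a), the almost everywhere convergence of $\{x_n\}$ then implies that of $\{z_k\}$, contrary to Step 1. In case (b),

$$V_2(\{z_k\}_{k\ge1})\le V_2(\{x_n\})+2\sum_{k\ge1}|x_{n_k}-z_k|.$$

The left side is infinite almost everywhere, and therefore so is $V_2(\{x_n\})$. □
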